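\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Miss}{\mathrm{Miss}}
\newcommand{\Fetch}{\mathrm{Fetch}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Mov}{\mathrm{Mov}}
\newcommand{\ld}{\mathrm{load}}
\newcommand{\outf}{\mathrm{out}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\dg}{\mathrm{deg}}
\newcommand{\eps}{\epsilon}

\title{The Competitive Ratio of MDS-Coded Caching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A network of $J$ caches, each holding at most $C$ files, stores MDS-coded
chunks, and every user can reach at most $\dg$ caches. Coding makes the
placement problem convex, and gradient policies then have no regret against
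the best static configuration. We ask how closely an online policy can follow
the best \emph{dynamic} schedule, when both pay for misses and for fetches and
have the same storage. For $\dg\geq3$ and large caches, we prove that the
optimal worst-case competitive ratio is
$\dg^{\Theta(J)}(\log C)^{\Theta(1)}$. The ratio is exponential in $J$
already on the hexagonal cell layout with unit utilities, and randomization
does not help. The upper bound comes from a deterministic policy whose
guarantee is independent of the library size and the time horizon. The same
policy has a ratio polynomial in $J$ and $\log C$ when $\dg\leq2$, and on
lines and trees. Coverage by three caches is therefore the exact point at
which coded caching networks can become exponentially hard.
\end{abstract}

\section{Introduction}

Small base stations with overlapping coverage can pool their storage by
keeping MDS-coded chunks, since a user may then assemble a file from whichever
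stations it reaches \cite{femto}. Paschos, Destounis and Iosifidis \cite{pdi}
showed that operating such a network is an online convex optimization problem.
Their policy, BSCA, has regret $O(\sqrt{\dg\,JCT})$ on every sequence of $T$
requests. They sought a universal policy, one that performs well whatever
process generates the requests. We study the strongest form of that goal:
\emph{competing with a schedule that knows all requests and reconfigures the
caches whenever it pays to do so.}

\subsection{Motivation}

Regret compares a policy with a placement that never changes. When content is
short-lived, every such placement serves a vanishing share of the requests,
and the comparison says little. For one cache there is a classical remedy. A
randomized or fractional policy can stay within a factor $O(\log C)$ of the
best dynamic schedule, and this is optimal \cite{fiat}.

It is natural to expect a similar result for coded networks. Coding removes
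the NP-hardness of the offline problem \cite{femto}, and the regret grows only
mildly with the size of the network. Yet the known general bounds either grow
linearly with the library or give the policy extra storage (see
Sec.~\ref{sec:related}). \emph{Does every coded caching network have a ratio
that is polylogarithmic in $C$, and how does the ratio depend on the network?}

\subsection{Methodology and Contributions}

We use the model of \cite{pdi}, with its reconfiguration costs taken to be
uniform. Our contributions are as follows.

\begin{itemize}[leftmargin=4mm]
\item \emph{Exponential lower bound} (Theorem~\ref{th:lower}). For every
degree $\dg\geq3$ there are networks on which all policies have ratio
$\dg^{\Omega(J)}$. Overlapping cells can force one cache to hold a tiny
multiple of what a distant cache holds of the same file. The adversary uses
these tiny amounts to test the policy's placement again and again, at almost
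no cost to itself.

\item \emph{Matching policy} (Theorem~\ref{th:upper}). We assign to each
network a \emph{granularity} $D\leq\dg^{J/2}$ and give a deterministic policy
with ratio $(DJ\log 2C)^{O(1)}$. It uses no extra storage, and the misses of
the benchmark enter its cost only with a factor $1+\eps$. The policy couples
one learner per file with a learner of sparse corrections that enforces the
capacities exactly.

\item \emph{Threshold at degree three} (Corollary~\ref{cor:main}). Networks of
degree two, lines and trees have $D\leq2$, so their ratio is polynomial in $J$
and $\log C$.

\item \emph{Price of fine chunks} (Sec.~\ref{sec:ext}). Against schedules that
split files into $F$ chunks, a ratio polynomial in $F$ is both necessary and
sufficient, up to factors polynomial in $J$ and $\log C$.
\end{itemize}

These results concern what an online policy can achieve with unlimited
computation. Our policy is explicit but not efficient, and we do not determine
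the constants in the exponents.

\subsection{Paper Organization}

Sec.~\ref{sec:related} reviews earlier work. Secs.~\ref{sec:model}
and~\ref{sec:problem} define the problem and simplify the benchmark.
Sec.~\ref{sec:alg} presents the policy, and Sec.~\ref{sec:library} removes its
dependence on the library. Sec.~\ref{sec:lower} proves the lower bound.
Sec.~\ref{sec:ext} treats variants of the model, and Sec.~\ref{sec:concl}
concludes.

\section{Background and Related Work}\label{sec:related}

\subsection{Reactive Policies}

For one cache the optimal ratio is $C$ for deterministic policies \cite{st}
and $\Theta(\log C)$ for randomized ones \cite{fiat}. Guarantees that charge
the benchmark's misses with a factor close to one go back to \cite{bbk}.
Bansal and Coester \cite{bc} obtain a logarithmic ratio for dividing a single
resource among agents with convex costs. A caching network has $J$ resources,
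and the cost of each file couples them.

\subsection{Caching Networks}

Work that followed \cite{pdi}, such as \cite{bbs,lead}, refines the regret
against static placements. Dynamic benchmarks for uncoded caches appear in
paging with heterogeneous slots \cite{chrobak}. With $k$ slots in total, the
worst-case randomized ratio given there lies between $\Omega(k)$ and
$O(k^2\log k)$, and it is $O(h^2\log k)$ for laminar access sets of height
$h$.

The coded problem with $N$ files is an instance of convex function chasing in
dimension $NJ$, which gives ratio $O(NJ)$ \cite{sellke}. Linear dependence on
the dimension is unavoidable for general bodies \cite{christianson}. For
packing and covering bodies, Bhattacharya et al.\ \cite{bbls} obtain ratio
$O(\eps^{-1}\log(d/\eps))$, where $d$ is the sparsity of the covering rows,
if packing constraints may be exceeded by a factor $1+\eps$. They also show
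that general packing and covering bodies need this slack. None of these
results determines the ratio when there are only $J$ fixed capacities and
each request concerns one file.

We use several known ideas. Our learners apply the fixed-share update
\cite{hw}, which \cite{bb} brought to metrical task systems, and we arrange
them on a tree through conditional distributions as in \cite{cl}.
Lemma~\ref{lem:lift} adapts a perturbation argument of Garber and Hazan
\cite{gh}. The dyadic splitting of time in Lemmas~\ref{lem:prec}
and~\ref{lem:sparse} comes from offline data structures \cite{eo}. The queries
in our lower bound are a randomized form of the square-root lower bound for
chasing in $\ell_1$ \cite{bklls}; what is new is that logarithmically many
caches can pose them. For large degrees we use the matrices of Alon and V\~u
\cite{av}.

\section{System Model}\label{sec:model}

\textbf{Network Connectivity}. There are $J$ caches with positive integer
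capacities $\mathbf C=(C_1,\dots,C_J)$, and $C=\max_jC_j$. A user at location
$i$ reaches a set $\mathcal J_i$ of caches, and $\dg=\max_i|\mathcal J_i|$. A
macro station holds all $N$ files, which have unit size.

\textbf{File Requests}. In slot $t=1,\dots,T$, file $n_t$ is requested at
location $i_t$. The sequence is arbitrary.

\textbf{Caching}. The \emph{state} of file $n$ is the vector $y^n\in[0,1]^J$
of coded amounts kept at the caches. The feasible configurations are
$\mathcal Y=\{y:\sum_ny^n\leq\mathbf C\}$. A policy chooses
$y_t\in\mathcal Y$ before it sees request $t$. Caches start empty, $y_0=0$.

\textbf{Routing}. Serving one unit of file $n$ to location $i$ from cache $j$
yields utility $w^{n,i,j}\in[0,1]$. A request draws on the reachable caches in
decreasing order of utility, and the macro station supplies the rest at zero
utility. This routing is optimal \cite{pdi}.

Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the $\ell_1$
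norm, and $a(S)=\sum_{j\in S}a_j$. For a sequence $x_0,x_1,\dots$ we write
$\Mov(x)=\sum_t\|x_t-x_{t-1}\|$.

\section{Problem Statement \& Formulation}\label{sec:problem}

\subsection{Cache Cost}

Let $\bar w_t$ be the largest utility available to request $t$, and let
$S_t(\theta)=\{j\in\mathcal J_{i_t}:w^{n_t,i_t,j}>\theta\}$. If the requested
file is in state $a$, the utility obtained falls short of $\bar w_t$ by the
\emph{miss cost}
\begin{equation}\label{eq:miss}
\ell_t(a)=\int_0^{\bar w_t}\big(1-a(S_t(\theta))\big)^+\,d\theta .
\end{equation}
This function is convex and $1$-Lipschitz, and
$0\leq\ell_t(a)\leq\ell_t(0)\leq1$. With unit utilities it is the fraction of
the file sent by the macro station. We call the sets $S_t(\theta)$ that can
occur the \emph{service sets} of the network.

Loading one unit into a cache costs $1$, and evictions are free. A schedule
$y$ therefore pays $\Cost(y)=\Miss(y)+\Fetch(y)$, where
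\[
\Miss(y)=\sum_t\ell_t(y_t^{n_t}),\qquad
\Fetch(y)=\sum_t\|(y_t-y_{t-1})^+\| .
\]
Since the caches start empty, $\Fetch(y)\leq\Mov(y)\leq2\,\Fetch(y)$.

\subsection{Problem Formulation}

A policy is \emph{$\rho$-competitive} if
$\E\,\Cost(y)\leq\rho\,\Cost(y^*)+c$ for every request sequence and every
schedule $y^*$ in $\mathcal Y$, where $c$ does not depend on the sequence.

\begin{tcolorbox}[title={Competitive Caching Problem}]
Given the network, the capacities and the utilities, find the smallest $\rho$
for which a $\rho$-competitive policy exists.
\end{tcolorbox}

\subsection{Problem Properties}

The hyperplanes $a(S)=1$, one for each service set $S$, cut $[0,1]^J$ into
closed polytopes that we call \emph{cells}. By \eqref{eq:miss}, every $\ell_t$
is affine on every cell.

\begin{definition}
The \emph{granularity} $D$ is the least integer such that every vertex of
every cell lies in $\frac1q\mathbb Z^J$ for some positive integer $q\leq D$.
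\end{definition}

\begin{lemma}\label{lem:D}
We have $D\leq\dg^{J/2}$. If $\dg\leq2$, then $D\leq2$. If the service sets
are intervals of a line of caches, or upward paths in a rooted tree of caches,
then $D=1$.
\end{lemma}
\begin{IEEEproof}
A vertex is the unique solution of $J$ equations of the forms $a_j=0$,
$a_j=1$ and $a(S)=1$. Cramer's rule and Hadamard's inequality give the first
claim. If $\dg\leq2$, view the equations $a_j+a_k=1$ as edges of a graph. By
uniqueness, each component contains a coordinate fixed to $0$ or $1$, or an
odd cycle. Hence all coordinates lie in $\{0,\frac12,1\}$. Incidence matrices
of intervals and of upward paths are totally unimodular, which gives the last
claim.
\end{IEEEproof}

We now make the problem linear. Fix an integer $F\geq1$ and let
$\Sigma=\{0,\frac1F,\dots,1\}^J$. A \emph{mixed configuration} $x$ gives each
file $n$ a probability distribution $x(n,\cdot)$ on $\Sigma$. It is
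\emph{feasible} if
\[
\ld(x):=\sum_{n,a}x(n,a)\,a\leq\mathbf C .
\]
A \emph{mixed schedule} $u$ is a sequence of feasible mixed configurations in
which $u_0$ puts every file in state $0$. We set
$\Miss(u)=\sum_t\sum_au_t(n_t,a)\ell_t(a)$.

\begin{lemma}\label{lem:lift}
Let $F=D!$. For every schedule $y^*$ there is a mixed schedule $u$ with
$\Miss(u)=\Miss(y^*)$ and $\Mov(u)\leq4JD\,\Fetch(y^*)$.
\end{lemma}
\begin{IEEEproof}
Let $a,a'$ lie in one cell, and let $\pi$ be a distribution on its vertices
with mean $a$. Among such distributions with mean $a'$, let $\pi'$ be closest
to $\pi$. We claim that $\|\pi'-\pi\|\leq2JD\|a'-a\|$.

Assume $\pi'\neq\pi$ and write $\pi'-\pi=\Delta(\pi^+-\pi^-)$, where $\pi^\pm$
are distributions with disjoint supports. Let $\Phi$ be the smallest face
containing the mean of $\pi^+$. No vertex in the support of $\pi^-$ lies in
$\Phi$. Otherwise we could replace $\pi^+$ by a distribution with the same
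mean that charges this vertex, and bring $\pi'$ closer to $\pi$. Choose at
most $J$ defining inequalities of the cell whose equalities determine the
affine hull of $\Phi$, and let $s(\cdot)$ be the sum of their slacks. Then
$s=0$ on $\Phi$, and $s\geq1/D$ at every vertex outside $\Phi$. Hence
$\Delta/D\leq s(a)-s(a')\leq J\|a'-a\|$, which proves the claim.

Interpolate the states of each file linearly in time, and apply the claim to
each piece that stays in one cell. The pieces can be chained: a distribution
with mean $a$ is supported on the smallest face containing $a$, which is
shared by all cells containing $a$. All vertices lie in $\Sigma$. Loads and
miss costs are preserved because they are affine on cells. Finally,
$\Mov(y^*)\leq2\,\Fetch(y^*)$.
\end{IEEEproof}

Until the end of Sec.~\ref{sec:alg} we fix $\eps\in(0,\frac18]$ and write
\[
\Lambda=J\log_2(2JFN/\eps),\qquad\text{so that}\quad N|\Sigma|\leq2^\Lambda .
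\]
All constants hidden in $O(\cdot)$ are absolute.

A benchmark may make arbitrarily many, arbitrarily small moves. Rounding them
naively either overloads a cache or causes misses that accumulate with $T$.
The next two lemmas remove such moves without either effect.

\begin{lemma}\label{lem:clean}
There is $\kappa=2^{O(\Lambda)}$ with the following property. Let
$0<\zeta\leq1/\kappa$, and let $x$ be a mixed configuration with
$\ld(x)\leq\mathbf C+\zeta\mathbf 1$. Then there is a feasible
$x'\leq(1+\kappa\zeta)x$ with $\|x'-x\|\leq\kappa\zeta$ whose positive entries
are at least $\zeta/\kappa$.
\end{lemma}
\begin{IEEEproof}
Intersect the product of the $N$ simplices with the halfspaces
$\ld_j\leq C_j$, for the caches that $x$ does not overload, and
$\ld_j\geq C_j$, for the others. A vertex of this polytope lies in a face of
the product of dimension at most $J$. Within that face it is determined by
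equations $F\,\ld_j=FC_j$, whose coefficients are integers of absolute value
at most $F$. By Cramer's rule, its positive entries and its positive overloads
are at least $1/\kappa_0$, where $\kappa_0=J!\,F^{J+1}$.

Write $x$ as a convex combination of at most $N|\Sigma|+1$ vertices. Discard
those that are overloaded or have weight below $\zeta$, and renormalize. By
Markov's inequality, the discarded weight is at most
$(J\kappa_0+N|\Sigma|+1)\zeta$. The lemma follows with
$\kappa=2N(J\kappa_0+N|\Sigma|+1)$.
\end{IEEEproof}

\begin{lemma}[Bounded Precision]\label{lem:prec}
There is $\delta=2^{-\Lambda^{O(1)}}$ such that every mixed schedule $u$, with
$V=\Mov(u)$, admits a mixed schedule $u'$ for which:
\emph{(i)} $u'_t\leq(1+\eps)u_t$ for all $t$;
\emph{(ii)} all positive entries are at least $\delta$;
\emph{(iii)} $u'$ changes at most $(V+1)/\delta$ times; and
\emph{(iv)} $\Mov(u')\leq\Lambda^{O(1)}(V+1)$.
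\end{lemma}
\begin{IEEEproof}
Interpolate $u$ linearly and parametrize it by $\ell_1$ arc length, keeping
$u(s)$ constant for $s\geq V$. Let $L=\lceil c\Lambda\rceil$ for a large
constant $c$, and put
\[
k_1=6JL^2,\qquad P=4+4\sqrt{k_1},\qquad\delta=2^{-L-k_1}/\kappa .
\]
Call a half-open dyadic interval $I$ of length in $[2^{-k_1},1]$ \emph{good}
if some feasible $u_I$ has all positive entries at least $\delta$ and
satisfies
\[
u_I\leq(1+\eps)u(s),\qquad\|u_I-u(s)\|\leq P|I|\qquad\text{for all }s\in I.
\]
It suffices to show that every $s$ lies in a good interval. Indeed, we may
then use $u_I$ on each maximal good interval. Those meeting $[0,V]$ have total
length at most $V+1$, and passing from $I$ to its neighbor $I'$ moves by at
most $P(|I|+|I'|)$.

Fix $s$ and let $x=u(s)$. Let $\underline u_k$ be the coordinatewise infimum
of $u$ on the dyadic interval of length $2^{-k}$ that contains $s$. Then
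$\underline u_k\leq\underline u_{k+1}\leq x$ and
$\|x-\underline u_k\|\leq2^{-k}$. For each file choose a state $a_n$ with
$x(n,a_n)\geq1/|\Sigma|$, and define
\[
Ar=\sum_{n,a}r(n,a)(a-a_n),\qquad
\Delta_k=\underline u_{k+1}-\underline u_k,\qquad
w_k=2^kA\Delta_k\in[-1,1]^J .
\]
We look for a long range of scales in which no new direction $w_k$ appears.
Let $S_k=4^{-L}\mathrm{Id}+\sum_{i<k}w_iw_i^\top$, and split
$\{0,\dots,k_1-1\}$ into $3JL$ windows of length $2L$. If a window starting at
$k_0$ contains an $i$ with $w_i^\top S_{k_0}^{-1}w_i>1$, the determinant at
least doubles across it. But
\[
\det S_{k_1}/\det S_0\leq4^{LJ}(1+Jk_1)^J<2^{3JL}.
\]
So some window, starting at $k_0$, has $w_i^\top S_{k_0}^{-1}w_i\leq1$
throughout. Let $k=k_0+L$. We have
\[
2^kA(x-\underline u_k)=\sum_{i=0}^{L-1}2^{-i}w_{k+i}
+2^kA(x-\underline u_{k+L}).
\]
The last term has maximum norm at most $2^{-L}$. The sum has
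$S_{k_0}^{-1}$-norm at most $2$, so it equals
$\sum_{i<k_0}\theta_iw_i+2^{-L}\theta'$ with $\|(\theta,\theta')\|_2\leq2$.
Set $r=\underline u_k+\sum_{i<k_0}\theta_i2^{i-k}\Delta_i$. Then
\[
|r-\underline u_k|\leq2^{-L}\underline u_k,\qquad
\|r-x\|\leq(1+2\sqrt{k_0})2^{-k}\leq2^{1-L},\qquad
\|Ar-Ax\|_\infty\leq\zeta:=3\cdot2^{-L-k}.
\]
Adjust the entries $r(n,a_n)$ so that each file has total mass one, and call
the result $x''$. This changes $r$ by at most $\|r-x\|$ and leaves $Ar$
unchanged. Since $\underline u_k(n,a_n)\geq1/(2|\Sigma|)$, we get
$|x''-\underline u_k|\leq\frac\eps3\underline u_k$ for large $c$. Thus $x''$
is a mixed configuration, and
$\ld(x'')=\ld(x)+Ar-Ax\leq\mathbf C+\zeta\mathbf 1$.

For large $c$ we also have $\kappa\zeta\leq\frac\eps32^{-k}$.
Lemma~\ref{lem:clean} applied to $x''$ gives a feasible
$u_I\leq(1+\eps)\underline u_k$ within distance $(3+4\sqrt{k_0})2^{-k}$ of
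$x$, with positive entries at least $\delta$. So the interval of length
$2^{-k}$ is good.
\end{IEEEproof}

\section{Base-and-Correction Caching Algorithm}\label{sec:alg}

The policy keeps a \emph{base} configuration, which is learned file by file
and need not be feasible. It adds a \emph{correction} that restores the
capacities. We first show that corrections can be drawn from a small set.

\subsection{Sparse Corrections}

A \emph{flow} $h$ assigns a mass $h(n,a,a')\geq0$ to each file $n$ and each
pair of states $a\neq a'$. For $e=(n,a)$, let $\outf_h(e)$ and $\inn_h(e)$ be
the masses leaving and entering state $a$ of file $n$. Applying $h$ to a mixed
configuration $b$ gives the vector
\[
b\oplus h=b-\outf_h+\inn_h .
\]
It has total mass one on each file but may have negative entries. Its load is
$\ld(b)+\ld(h)$, where $\ld(h)=\sum h(n,a,a')(a'-a)$.

Let $M=4|\Sigma|$, and decrease $\delta$ if necessary so that
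$\delta\leq1/M$. Put
\[
K=\lceil\log_2(N/\delta)\rceil,\qquad\omega_k=2^{k+2}\delta,\qquad
\eta=\frac{\eps\delta}{100},\qquad\mu=\frac{\eta}{(K+1)(J+1)} .
\]
For $0\leq k\leq K$, let $\mathcal H_k$ be the set of flows of norm at most
$\omega_k$ with at most $J+1$ nonzero entries, each a multiple of $\mu$. The
sizes of $\Sigma$ and of all $\mathcal H_k$ are bounded by some
$m=2^{\Lambda^{O(1)}}$.

We view the tuples $\sigma=(h_K,\dots,h_0)$, with $h_k\in\mathcal H_k$, as the
leaves of a tree. A \emph{level-$k$ node} is a prefix $(h_K,\dots,h_{k+1})$,
and its children are indexed by $\mathcal H_k$. A leaf represents the flow
$h(\sigma)=\sum_kh_k$, which has norm at most $16N$.

\begin{lemma}\label{lem:sparse}
Let $g_0=0,g_1,\dots,g_S$ be flows of norm at most $N$. Let $W$ be the sum of
$\max\{\|g_s-g_{s-1}\|,\delta\}$ over all $s$ with $g_s\neq g_{s-1}$. There
are random leaves $\sigma_s$ and random flows $\tilde g_s$ such that:
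\begin{enumerate}[label=(\roman*)]
\item $\E\tilde g_s=g_s$, and always $\ld(\tilde g_s)=\ld(g_s)$;
\item $\tilde g_s\leq h(\sigma_s)$, $\|h(\sigma_s)-\tilde g_s\|\leq\eta$, and
$h(\sigma_s)$ vanishes wherever $g_s$ does;
\item $\sigma_0=(0,\dots,0)$, and the part $(h_K,\dots,h_k)$ of $\sigma_s$
changes at most $4W/\omega_k$ times.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $W_s$ be the part of the sum $W$ up to index $s$. A \emph{$k$-block} is a
maximal set of indices with the same value of
$\lfloor W_s/(2^k\delta)\rfloor$. Let $\underline g_k(s)$ be the
coordinatewise minimum of $g$ on the $k$-block of $s$, and put
$\underline g_{K+1}=0$. Since $g$ is constant on $0$-blocks,
\[
g_s=\sum_{k=0}^K\Delta_k(s),\qquad
\Delta_k(s)=\underline g_k(s)-\underline g_{k+1}(s)\geq0 .
\]
The piece $\Delta_k(s)$ depends only on the $k$-block of $s$, and its norm is
at most $2^{k+1}\delta$. For $k<K$ this holds because $g$ moves by less than
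that amount in a $(k+1)$-block. For $k=K$ it holds because $N\leq2^K\delta$.

For each block, consider the flows that have the same load and norm as its
piece and vanish wherever the piece does. They form a polytope with $J+1$
equality constraints, so its vertices have at most $J+1$ nonzero entries. Draw
a random vertex whose mean is the piece. Let $\tilde g_s$ be the sum of the
vertices drawn for the blocks of $s$, and obtain $\sigma_s$ by rounding their
entries up to multiples of $\mu$. This gives (i) and (ii). The pieces of $g_0$
are zero, and the $k$-block changes at most $W/(2^k\delta)$ times, which gives
(iii).
\end{IEEEproof}

A leaf $\sigma$ is \emph{admissible} for a base $b$ if two conditions hold.
First, $\outf_{h(\sigma)}(e)=0$ whenever $b(e)=0$. Second, some flow
$\tilde h\leq h(\sigma)$ with $\|h(\sigma)-\tilde h\|\leq\eta$ satisfies
$\ld(b\oplus\tilde h)\leq\mathbf C$. We fix one such flow
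$\tilde h(\sigma,b)$. For inadmissible leaves we set
$\tilde h(\sigma,b)=h(\sigma)$.

\subsection{The Algorithm}

A \emph{learner} with rate $r$ keeps a distribution $p$ on an alphabet of at
most $m$ letters, one of which is $0$. It starts from
$(1-\alpha)\mathbf 1_0+\alpha\,\mathrm{unif}$. Given a loss vector $f$, of
any sign, it moves to
\[
p'=(1-\alpha)\frac{p\,e^{-rf}}{\|p\,e^{-rf}\|}+\alpha\,\mathrm{unif}.
\]
The following bounds are standard \cite{hw}.

\begin{lemma}\label{lem:share}
Let $\alpha\leq\frac12$ and $r\|f_s\|_\infty\leq1$. Each update satisfies
$\|p_{s+1}-p_s\|\leq4r\langle p_s,|f_s|\rangle+2\alpha$. For every letter $a$
and every interval of updates,
\[
\sum_s\big(\langle p_s,f_s\rangle-f_s(a)\big)\leq\frac{\ln(m/\alpha)}{r}
+\sum_s\Big(r\|f_s\|_\infty^2+\frac{4\alpha}{r}\Big).
\]
The first term can be omitted if $a=0$ and the interval begins with the first
update.
\end{lemma}
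\begin{IEEEproof}
Reweighting moves $p$ by at most $2r\langle p,|f|\rangle$, normalizing by at
most as much again, and mixing by at most $2\alpha$. By Hoeffding's lemma,
$\ln(p'(a)/p(a))\geq r\langle p,f\rangle-rf(a)-r^2\|f\|_\infty^2-2\alpha$. Sum
this over the interval. At its start $p(a)\geq\alpha/m$, and initially
$p(0)\geq e^{-2\alpha}$.
\end{IEEEproof}

The remaining parameters are
\[
\theta=\frac{\eta}{32N},\quad\tau=\frac{\theta}{2m(K+1)},\quad
\gamma=\frac{\eps}{J(K+1)},\quad\alpha=\lambda^2,\quad
R=\frac{4(K+1)\ln(m/\alpha)}{\gamma},\quad\gamma'=\frac1{960R}.
\]
The step size is $\lambda=2^{-\Lambda^{c_0}}$, where the constant $c_0$ is
chosen last and is sufficiently large.

\textbf{Base}. Each file $n$ has a learner $q(n,\cdot)$ on $\Sigma$ with rate
$\lambda\gamma'$. Its base $b(n,\cdot)$ consists of $M$ tokens of mass $1/M$,
all initially in state $0$. After each update of $q$, and while some state has
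$b(n,a)>\frac32q(n,a)$, we move a token from $a$ to a state $a'$ with
$b(n,a')+\frac1M\leq\frac54q(n,a')$. Such a state exists because
$\sum_a(\frac54q-b)(n,a)=\frac14=|\Sigma|/M$.

The potential $\|(b-\frac54q)^+\|$ starts at zero. Each token move lowers it
by at least $1/(6M)$, and updates of $q$ raise it by at most $\frac54\Mov(q)$
in total. Hence
\begin{equation}\label{eq:base}
b\leq\tfrac32q,\qquad\Mov(b)\leq15\,\Mov(q).
\end{equation}

\textbf{Correction}. Each level-$k$ node $v$ has a learner $p_v$ on
$\mathcal H_k$ with rate $\lambda\gamma/\omega_k$. Multiplying along paths
gives a distribution $\nu$ on the leaves. To \emph{charge} a function $\psi$
on the leaves means to update all nodes at once, where the loss of a child is
the conditional $\nu$-mean of $\psi$ below that child.

Let $\hat p_v$ be the distribution proportional to $(p_v-\tau)^+$, and let
$\hat\nu$ be the resulting distribution on the leaves. The map
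$p_v\mapsto\hat p_v$ is $4$-Lipschitz, and $\hat p_v\leq p_v/(1-m\tau)$.
Therefore
\begin{equation}\label{eq:nu}
\hat\nu\leq(1+\theta)\nu,\qquad\|\hat\nu-\nu\|\leq2\theta,\qquad
\hat\nu(\sigma)>0\ \Rightarrow\ \nu(\sigma)\geq\tau^{K+1}.
\end{equation}

\textbf{Output}. At all times we define
\[
\bar h=\sum_\sigma\hat\nu(\sigma)\,\tilde h(\sigma,b),\qquad
z=b\oplus\bar h .
\]
Since $\alpha\leq\tau$, initially $\bar h=0$ and $z$ is empty. The algorithm
also keeps counters $\beta(n,a)$, initially zero, of miss costs that it has
not yet processed.

\begin{tcolorbox}[title={Algorithm 1: Base-and-Correction Caching}]
In slot $t$, use the current $z$ as $z_t$. Observe the request, and add
$\ell_t(a)$ to $\beta(n_t,a)$ for every $a\in\Sigma$. Then execute the first
applicable rule, repeatedly, until none applies.
\begin{enumerate}[label=(\Alph*)]
\item Some inadmissible leaf has $\hat\nu(\sigma)>0$. Charge the indicator
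function of this leaf.
\item Some $e=(n,a)$ has $z(e)<\frac14\outf_{\bar h}(e)$. Charge
$\psi(\sigma)=\frac32\outf_{h(\sigma)}(e)-\inn_{h(\sigma)}(e)$. Give the loss
$\mathbf 1_a$ to the learner of file $n$, and move its tokens.
\item Some $e$ has $\beta(e)\geq\lambda$. Subtract $\lambda$ from $\beta(e)$.
If $z(e)>0$, charge
$\psi(\sigma)=b(e)-\mathbf 1[b(e)>0]\,\outf_{h(\sigma)}(e)
+\inn_{h(\sigma)}(e)$.
\end{enumerate}
\end{tcolorbox}

When the loop stops, rule (A) guarantees $\ld(z)\leq\mathbf C$ and rule (B)
guarantees $z\geq0$. So $z$ is feasible. The losses in (A) and (B) are
artificial. They are chosen so that the learners lose more than any feasible
benchmark does, and this surplus pays for the movement they cause.

\subsection{Performance of the Algorithm}

\begin{proposition}\label{prop:core}
The loop of Algorithm 1 always stops. For every mixed schedule $u$,
\[
\Miss(z)+2J\,\Mov(z)\leq(1+O(\eps))\,\Miss(u)
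+\eps^{-1}\Lambda^{O(1)}\big(\Mov(u)+1\big).
\]
\end{proposition}
\begin{IEEEproof}
Let $V=\Mov(u)$, and replace $u$ by the schedule of Lemma~\ref{lem:prec}. This
multiplies $\Miss(u)$ by at most $1+\eps$. Let $V'$ be the movement of the new
schedule plus $\delta$ times its number of changes, so that
$V'\leq\Lambda^{O(1)}(V+1)$.

A \emph{step} is an execution of a rule that charges a function. Consider any
finite initial sequence of steps. Let $b_s$ be the base at the start of step
$s$, and let $u_s$ be the benchmark in the slot of that step. Put $g_0=0$ and
\[
g_s(n,a,a')=b_s(n,a)\,u_s(n,a')\qquad(a\neq a').
\]
Then $b_s\oplus g_s=u_s$ and $\outf_{g_s}\leq b_s$. Apply
Lemma~\ref{lem:sparse} to these flows. A token move has size
$2/M\geq\delta$, so $W\leq V'+\Mov(b)$. Each leaf $\sigma_s$ is admissible for
$b_s$, with witness $\tilde g_s$.

\emph{1) Surplus of one step.} The losses of the learners and of the benchmark
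in step $s$ are
\[
X_s=\E_\nu\psi+\mathbf 1_{\rm B}\,q(e),\qquad
Y_s=\E\,\psi(\sigma_s)+\mathbf 1_{\rm B}\,u_s(e),
\]
where $\mathbf 1_{\rm B}$ and $\mathbf 1_{\rm C}$ indicate the rule used. We
find a number $G_s$ such that
\begin{equation}\label{eq:G}
X_s-Y_s\geq G_s-\mathbf 1_{\rm C}(1+\eps)u_s(e),\qquad
\E_\nu|\psi|\leq22G_s,\qquad G_s\geq\mu\tau^{K+1}.
\end{equation}
In addition, $q(e)\leq8G_s$ under (B), and $z(e)\leq(1+\eps)G_s$ under (C).

In the cases below we drop the argument $e$ and write $o=\outf_{\bar h}(e)$
and $i=\inn_{\bar h}(e)$, so that $z=b-o+i$. By \eqref{eq:nu},
\[
|\E_\nu\outf_{h(\sigma)}-o|+|\E_\nu\inn_{h(\sigma)}-i|
\leq\eta+32N\theta=2\eta .
\]
If $b>0$, then $b\geq\delta$, and so $\eta\leq\eps b/100$.

\emph{Rule (A).} Here $Y_s=0$, because $\sigma_s$ is admissible. Take
$G_s=X_s$ and use \eqref{eq:nu}.

\emph{Rule (B).} We have $b>0$, since otherwise $o=0$ and $z\geq0$. The rule's
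condition reads $i<\frac54o-b$. Hence
\[
X_s\geq\tfrac14o+b+q-3\eta,\qquad
Y_s\leq\tfrac32\outf_{g_s}-\inn_{g_s}+u_s+\tfrac32\eta
=\tfrac12\outf_{g_s}+b+\tfrac32\eta\leq\tfrac32b+\tfrac32\eta .
\]
With $b\leq\frac32q$ this gives $X_s-Y_s\geq G_s:=(o+q)/8\geq\delta/12$. Also
$\E_\nu|\psi|\leq\frac32o+i+3\eta\leq\frac{11}4o$.

\emph{Rule (C) with $b=0$.} Here $\psi\geq0$, and we take $G_s=X_s$. By
\eqref{eq:nu}, $z\leq(1+\theta)G_s$, and $z>0$ implies
$G_s\geq\mu\tau^{K+1}$. By Lemma~\ref{lem:sparse},
$Y_s\leq u_s+\eta\mathbf 1[u_s>0]$. This is at most $(1+\eps)u_s$, because
positive entries of $u_s$ are at least $\delta$.

\emph{Rule (C) with $b>0$.} Rule (B) does not apply, so $o\leq4z$ and
$b\leq z+o\leq5z$. Thus $\eta\leq\eps z/20$. We have $X_s\geq z-2\eta$ and
$Y_s\leq u_s+\eta$, and we take $G_s=z-3\eta$. Finally,
$\E_\nu|\psi|\leq z+2o+2\eta\leq10z$.

\emph{2) Total surplus.} Let $\Gamma_{\rm C}$ be the sum of $\lambda G_s$ over
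the (C) steps, let $\Gamma_{\rm AB}$ be the sum over the other steps, and put
$\Gamma=\Gamma_{\rm C}+\Gamma_{\rm AB}$. Let $U$ be the sum of
$\lambda u_s(e)$ over the (C) steps.

We write ``err'' for terms that are at most
$\lambda^2\ln(1/\lambda)2^{\Lambda^{O(1)}}$ per step, where the hidden
constant does not depend on $c_0$. By the last bound in \eqref{eq:G}, we can
choose $c_0$ so that each occurrence of err below is at most $\eps\Gamma/J$.
Since $|\psi|\leq24N$, the hypotheses of Lemma~\ref{lem:share} also hold for
large $c_0$.

The difference $\E_\nu\psi-\psi(\sigma_s)$ telescopes along the path to
$\sigma_s$. It is the sum, over the nodes of this path, of the node's mean
loss minus the loss of the child on the path. At level $k$, apply
Lemma~\ref{lem:share} to each maximal interval on which $(h_K,\dots,h_k)$ is
constant. The initial interval uses the letter $0$. There are at most
$4W/\omega_k$ others, and after multiplication by $\lambda$ each costs
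$\omega_k\ln(m/\alpha)/\gamma$. So the tree contributes at most
$RW+\text{err}$ to $\lambda\sum_s(X_s-Y_s)$.

For each file, couple the distributions $u_s(n,\cdot)$ into a random path that
starts in state $0$ and whose expected number of switches is at most their
movement. Applying Lemma~\ref{lem:share} between switches shows that the file
learners contribute at most $R'V'+\text{err}$, where
$R'=\ln(m/\alpha)/\gamma'$.

By \eqref{eq:base}, Lemma~\ref{lem:share} and $q(e)\leq8G_s$,
\begin{equation}\label{eq:movb}
\Mov(b)\leq480\gamma'\,\Gamma_{\rm AB}+\text{err}.
\end{equation}
Hence $RW\leq RV'+\frac12\Gamma_{\rm AB}+\text{err}$. Summing \eqref{eq:G}
over the steps now gives
\[
\Gamma_{\rm C}+\tfrac12\Gamma_{\rm AB}\leq Z+\eps\Gamma,\qquad
Z:=(1+\eps)U+(R+R')V' .
\]
Since $\eps\leq\frac18$, we conclude that
\begin{equation}\label{eq:Gamma}
\Gamma_{\rm C}\leq(1+2\eps)Z,\qquad\Gamma\leq3Z .
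\end{equation}
Rule (C) can run only finitely often up to any given slot, so $Z$ is bounded
there. Every step adds at least $\lambda\mu\tau^{K+1}$ to $\Gamma$. Therefore
the loop stops.

\emph{3) Movement.} Consider one charge with $b$ held fixed, and replace the
old $\hat p_v$ by the new $\hat p'_v$ one level at a time, from the bottom up.
For every leaf below a level-$k$ node $v$, the flow $\tilde h(\sigma,b)$ is
within $2\omega_k+\eta\leq3\omega_k$ of the sum of the flows in $v$. So level
$k$ changes $\bar h$ by at most
\[
3\omega_k\sum_v\hat\nu(v)\,\|\hat p_v'-\hat p_v\|
\leq96\lambda\gamma\,\E_\nu|\psi|+24\alpha\omega_k ,
\]
where we used $\hat\nu\leq2\nu$ and Lemma~\ref{lem:share}. The vector $z$
changes by at most twice as much as $\bar h$. A token move changes $z$ by at
most $2/M+4\eta\leq4/M$.

Let $\Mov^+(z)\geq\Mov(z)$ be the movement of $z$ through all its intermediate
values. By \eqref{eq:G}, \eqref{eq:movb} and $\gamma'\leq\gamma$,
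\begin{equation}\label{eq:movz}
\Mov^+(z)\leq O\big((K+1)\gamma\big)\Gamma+\text{err}=O(\eps/J)\,\Gamma .
\end{equation}

\emph{4) Misses.} The counters never exceed $2$, and they are below $\lambda$
between slots. Follow the quantity $\langle\beta,z\rangle$. A request raises
it by the policy's miss cost, and rule (C) lowers it by $\lambda z(e)$.
Changes of $z$ alter it by at most $2\Mov^+(z)$ in total. It starts at zero
and ends below $\lambda N\leq1$. Hence
\[
\Miss(z)\leq(1+\eps)\Gamma_{\rm C}+2\Mov^+(z)+1 .
\]
Following $\langle\beta,u\rangle$ in the same way gives
$U\leq\Miss(u)+V'$. The proposition follows from \eqref{eq:Gamma},
\eqref{eq:movz} and $R+R'=\eps^{-1}\Lambda^{O(1)}$.
\end{IEEEproof}

\section{Independence of the Library Size}\label{sec:library}

Proposition~\ref{prop:core} depends on $\log N$ through $\Lambda$. We remove
this dependence by showing Algorithm 1 only a bounded number of files at a
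time.

\begin{proposition}\label{prop:lib}
For every library, every $F$ and every $\eps\in(0,1]$, there is a
deterministic online mixed schedule $z$ such that, for all mixed schedules
$u$,
\[
\Miss(z)+J\,\Mov(z)\leq(1+\eps)\Miss(u)
+\eps^{-1}\big(J\log_2(4FC/\eps)\big)^{O(1)}\big(\Mov(u)+1\big).
\]
\end{proposition}
\begin{IEEEproof}
After rescaling $\eps$, it suffices to obtain the factor $1+O(\eps)$ for
$\eps\leq\frac18$. Let $N_0=\lceil(2FJC/\eps)^c\rceil$, and let $\rho_0\geq1$
be the coefficient of $\Mov(u)+1$ in Proposition~\ref{prop:core} for $N_0$
files. Since $\rho_0$ is polylogarithmic in $N_0$, a large constant $c$
ensures
\begin{equation}\label{eq:N0}
\rho_0(4FJC+1)\leq\eps(N_0-FJC).
\end{equation}

The policy works in epochs. An epoch starts with empty caches and a fresh copy
of Algorithm 1 with $N_0$ file positions. A file is \emph{dormant}, and is not
stored, until the values $\ell_t(0)$ of its requests in the epoch add up to at
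least $1$. It then takes the next free position, and its later requests are
passed to Algorithm 1. The epoch is complete when all positions are taken.
Unassigned positions are ignored, which only lowers the load. The actual
movement, including the final emptying, is at most twice that of Algorithm 1.

Fix an epoch. Let $H$ and $V$ be the miss cost and the movement of $u$ in it,
and let $V_0$ be the distance of $u$ from the empty configuration just before
it. Every nonzero state occupies at least $1/F$ units of storage, so
$V_0\leq2FJC$. In the first epoch $V_0=0$. Let $\pi_n$ be the largest value of
$1-u_t(n,0)$ in the epoch. Then $\sum_n\pi_n\leq(V_0+V)/2$.

On the dormant requests for file $n$ the policy pays at most $2$, and $u$ pays
at least $1-\pi_n$ times as much. So the policy's excess on all dormant
requests is at most $V_0+V$. Apply Proposition~\ref{prop:core} to the
restriction of $u$ to the files that receive a position. The epoch costs at
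most
\[
(1+O(\eps))H+2\rho_0V+\rho_0(2V_0+1).
\]
In a complete epoch, the dormant requests also show that
$H\geq N_0-(V_0+V)/2$, and so $H+V\geq N_0-FJC$. By \eqref{eq:N0}, the term
$\rho_0(2V_0+1)$ of the next epoch is at most $\eps(H+V)$. Summing over the
epochs proves the claim.
\end{IEEEproof}

\begin{tcolorbox}
\begin{theorem}[Upper Bound]\label{th:upper}
For every network of granularity $D$ and every $\eps\in(0,1]$, there is a
deterministic policy with $y_t\in\mathcal Y$ such that, for every request
sequence and every schedule $y^*$,
\[
\Cost(y)\leq(1+\eps)\,\Miss(y^*)+\rho\,\big(\Fetch(y^*)+1\big),\qquad
\rho=\eps^{-1}\big(DJ\log_2(4C/\eps)\big)^{O(1)} .
\]
\end{theorem}
\end{tcolorbox}
\begin{IEEEproof}
Apply Proposition~\ref{prop:lib} with $F=D!$, so that $\log_2F\leq D^2$. Store
$y_t^n=\sum_az_t(n,a)\,a$. Then $y_t\in\mathcal Y$ and
$\Fetch(y)\leq J\,\Mov(z)$. By convexity, $\Miss(y)\leq\Miss(z)$. Compare with
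the mixed schedule of Lemma~\ref{lem:lift}.
\end{IEEEproof}

A static configuration fetches at most $JC$ units. So the same policy also has
average regret at most $\eps+o(1)$ as $T\to\infty$, with its own fetch costs
included.

\section{Competitive Ratio Lower Bound}\label{sec:lower}

We now show that the exponential dependence on $J$ allowed by
Lemma~\ref{lem:D} and Theorem~\ref{th:upper} does occur. All utilities in this
section equal $1$, and we identify a location with the set of caches it
reaches.

\subsection{Levers}

A lever is a group of caches in which each file has one degree of freedom, and
a very small amount of storage elsewhere reveals its value.

\begin{definition}
A \emph{lever} consists of a set $\mathcal J'$ of caches, a family
$\mathcal T$ of subsets covering $\mathcal J'$, and two subsets
$S^+,S^-\subseteq\mathcal J'$, such that:
\begin{enumerate}[label=(\roman*)]
\item the points $a\in[0,1]^{\mathcal J'}$ with $a(S)=1$ for all
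$S\in\mathcal T$ are exactly $a^0+xv$ with $|x|\leq1$, for rational vectors
$a^0>0$ and $v\neq0$;
\item the affine functions $q^\pm(x)=1-(a^0+xv)(S^\pm)$ are nonnegative on
$[-1,1]$ and have different slopes.
\end{enumerate}
Its \emph{gain} is $\chi=\|v\|\big/\max_{|x|\leq1}|q^+(x)-q^-(x)|$.
\end{definition}

\begin{lemma}\label{lem:lever}
Add one cache $Q$ to a lever of gain $\chi$, and take the sets in $\mathcal T$
and $S^\pm\cup\{Q\}$ as locations. For suitable capacities and library size,
every randomized policy has competitive ratio $\Omega(\sqrt\chi)$. If
$q^-\equiv0$, the location $S^-\cup\{Q\}$ can be omitted.
\end{lemma}
\begin{IEEEproof}
Let $m=\lceil\chi\rceil$, which we may assume to be large, and let
$\vartheta=\lceil\sqrt m/2\rceil$. Write $q^\pm(x)=q_0^\pm+q_1^\pm x$.
Replacing $v$ by $-v$ if needed, assume $q_1^+>q_1^-$. The library has $2m$
classes $(i,s)$, with $1\leq i\leq m$ and $s=\pm1$, of $R$ files each. Thus
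$N=2mR$. The capacities are
\[
C_j=Na^0_j\quad(j\in\mathcal J'),\qquad
C_Q=mR(q_0^++q_0^-)-R(q_1^+-q_1^-)\vartheta .
\]
We have $C_Q>0$, because $q_0^\pm\geq|q_1^\pm|$ and $\vartheta<m$. Taking $R$
to be a common denominator of $a^0$ and $v$ makes all capacities integers.

For a configuration $y$, let $x_n(y)$ be
$\sum_{j\in\mathcal J'}\mathrm{sign}(v_j)(y^{n}_j-a^0_j)/\|v\|$, clipped to
$[-1,1]$. Define $p(y)\in[-1,1]^m$ by
\[
p_i(y)=\frac1{2R}\Big(\sum_{n\in(i,+1)}x_n(y)-\sum_{n\in(i,-1)}x_n(y)\Big).
\]
Then $\|p(y)-p(y')\|\leq\|y-y'\|/(2R\|v\|)$.

\emph{1) Queries.} For $h\in\{\pm1\}^m$, the \emph{list} of $h$ requests every
file at every $S\in\mathcal T$. It also requests the classes $(i,-h_i)$ at
$S^+\cup\{Q\}$ and, unless $q^-\equiv0$, the classes $(i,h_i)$ at
$S^-\cup\{Q\}$.

Suppose that $y\in\mathcal Y$ has no misses on this list. Each
$S\in\mathcal T$ has total capacity exactly $N$. Hence $y^n(S)=1$ for every
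file, and every cache of $\mathcal J'$ is full. So $y^n$ equals $a^0+x_n(y)v$
on $\mathcal J'$, and $\sum_nx_n(y)=0$. The deficits that $Q$ must cover add
up to
\[
mR(q_0^++q_0^-)-R(q_1^+-q_1^-)\langle h,p(y)\rangle .
\]
They fit in $Q$ if and only if $\langle h,p(y)\rangle\geq\vartheta$. By
compactness, there is $\zeta>0$ such that, for every $h$, each
$y\in\mathcal Y$ with miss cost at most $\zeta$ on every request of the list
satisfies $\langle h,p(y)\rangle\geq\vartheta-1$.

The \emph{query} $h$ repeats its list $\lceil4mR\|v\|/\zeta\rceil$ times. Let
$X$ be the policy's miss cost plus its movement during the query, and let $p$
be the value of $p(y)$ in the first slot of the query. We claim that
\begin{equation}\label{eq:query}
X\geq2R\|v\|\big(\vartheta-1-\langle h,p\rangle\big).
\end{equation}
If every repetition contributes more than $\zeta$ to $X$, then
$X\geq4mR\|v\|$, which suffices. Otherwise some repetition contributes at most
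$\zeta$. The configuration at its start then misses at most $\zeta$ on each
request, because miss costs are $1$-Lipschitz. So $\langle h,p(y)\rangle$ has
reached $\vartheta-1$, which takes the stated movement.

\emph{2) The adversary.} The requests come in independent rounds. A round
draws a hidden vector $\xi$ uniformly from $\{\pm1\}^m$. It then issues
$r=\lfloor m/25000\rfloor$ queries, drawn independently and uniformly from
$\{h:\langle h,\xi\rangle\geq\vartheta\}$.

The benchmark keeps class $(i,s)$ at $x=s\xi_i$ and stores exactly the
required deficits in $Q$. It has $p=\xi$, so it is feasible and never misses.
A new query costs it at most $N\|v\|/\chi$. A new $\xi$ costs it at most
$4N\|v\|$ more, since $|q_1^\pm|\leq\|v\|$. Apart from the initial loading, it
pays at most $5N\|v\|=10mR\|v\|$ per round.

\emph{3) The policy learns little in a round.} By the Paley--Zygmund
inequality, a uniform $h$ satisfies $\langle h,\xi\rangle\geq\vartheta$ with
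probability at least $3/32$. So the joint law of $\xi$ and of the earlier
queries of the round is at most $(32/3)^r\leq e^{m/10000}$ times the uniform
law. Under the uniform law, $p$ is independent of $\xi$, and Hoeffding's
inequality gives $\Pr(\langle\xi,p\rangle\geq m/50)\leq e^{-m/5000}$. Under
the true law this probability is at most $e^{-m/10000}$. Hence
$\E\langle\xi,p\rangle\leq m/25$ for large $m$.

By symmetry, given $\xi$ and the past, the next query has mean $\beta\xi$ for
a constant $\beta\geq0$. The positive part of a sum of $m$ uniform signs has
mean at most $\sqrt m/2$, so $\beta m\leq\frac{32}3\cdot\frac{\sqrt m}2$.
Therefore
\[
\E\langle h,p\rangle=\beta\,\E\langle\xi,p\rangle\leq\sqrt m/4 .
\]
By \eqref{eq:query}, each query has $\E X\geq2R\|v\|(\sqrt m/4-1)$. The
policy's total cost is at least half the sum of these $X$. It thus pays
$\Omega(m^{3/2}R\|v\|)$ per round on average. Letting the number of rounds
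grow proves the lemma.
\end{IEEEproof}

\subsection{Levers of Exponential Gain}

\begin{tcolorbox}
\begin{theorem}[Lower Bound]\label{th:lower}
\emph{(a)} For every $L\geq1$ there is a network of $J=3L+2$ stations of the
hexagonal layout, with equal coverage disks, degree $3$ and $C=O(4^L)$, on
which every randomized policy has ratio $\Omega(2^{L/2})=\Omega(2^{J/6})$.
This holds even against schedules that store only multiples of $2^{-L}$.

\emph{(b)} For all large $J$ and all $3\leq d\leq J$ there is a network with
at most $J$ caches, degree at most $d$ and $C\leq d^{O(J)}$, on which every
randomized policy has ratio $d^{\Omega(J)}$.
\end{theorem}
\end{tcolorbox}
\begin{IEEEproof}
(a) Take caches $B_0$ and $A_k,A_k',B_k$ for $1\leq k\leq L$. Let $\mathcal T$
consist of the sets
\[
\{A_k,B_k\},\qquad\{A_k',B_k\},\qquad\{A_k,A_k',B_{k-1}\}
\qquad(1\leq k\leq L).
\]
The equations $a(S)=1$ say that $a_{A_k}=a_{A'_k}=1-a_{B_k}$, and that this
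value is half of $1-a_{B_{k-1}}$. Their solutions in the cube are therefore
given by
\[
1-a_{B_k}=2^{-k}(1+x)/2,\qquad|x|\leq1 .
\]
Let $S^+=\{B_L\}$, and let $S^-$ be any set in $\mathcal T$. Then
$q^+(x)=2^{-L}(1+x)/2$, $q^-\equiv0$ and $\frac12\leq\|v\|\leq2$. So the gain
is $\Theta(2^L)$. Apply Lemma~\ref{lem:lever} with $R=2^{L+1}$. Its benchmark
uses only $x=\pm1$, so it stores multiples of $2^{-L}$.

For the layout, place $B_k$ at $(\sqrt3k,0)$, place $A_k$ and $A_k'$ at
$(\sqrt3(k-\frac12),\pm\frac12)$, and place $Q$ at
$(\sqrt3(L+\frac12),\frac12)$. These are points of the unit triangular
lattice, that is, centers of hexagonal cells. Every required location is an
edge or a triangle of this lattice. With coverage radius $0.6$, a user at its
midpoint or centroid reaches exactly its vertices.

(b) For $d$ below a constant this follows from (a). For larger $d$ we use the
theorem of Alon and V\~u \cite{av}: there are invertible $n\times n$ matrices
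$\mathbf M$ with entries in $\{0,1\}$ such that the largest absolute entry of
$\mathbf M^{-1}$ is $\chi_n=n^{(1/2+o(1))n}$. Let this entry be in position
$(k,l)$.

The system $\mathbf M\phi=t\,\mathbf 1_l$ turns an input $t$ into the output
$\phi_k=\pm\chi_nt$. Take $n=\min\{d-1,\lfloor J/8\rfloor\}$ and chain
$g=\lfloor J/(4n)\rfloor$ copies of this system, using each output as the next
input. We obtain homogeneous equations in variables $t_0,\dots,t_{gn}$, where
$t_0$ is the first input. Each equation has at most $r=n+1\leq d$ nonzero
coefficients, all $\pm1$. The solutions form a line, spanned by a vector
$\phi$ with $\|\phi\|_\infty=1$ and $|\phi_0|=\chi_n^{-g}=d^{-\Omega(J)}$.

Take two caches $P_i^+,P_i^-$ for each variable, and caches $Z_0,\dots,Z_r$.
To \emph{pad} a set means to add $Z$-caches until it has $r$ elements. The
family $\mathcal T$ consists of:
\begin{itemize}[leftmargin=4mm]
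\item all $r$-subsets of the $Z$-caches, which force the value $1/r$ on each
of them;
\item the padded sets $\{P_i^+,P_i^-\}$, which force
$a_{P_i^\pm}=(1\pm t_i)/r$ for some $t_i\in[-1,1]$;
\item for each equation, the padded set containing $P_i^+$ for each
coefficient $+1$ and $P_i^-$ for each coefficient $-1$, which forces $t$ to
satisfy that equation.
\end{itemize}
So the solutions are $t=x\phi$ with $|x|\leq1$, and $2/r\leq\|v\|\leq J/r$.
Let $S^\pm$ consist of $P_0^\mp$ and $r-2$ of the $Z$-caches. Then
$q^\pm(x)=(1\pm\phi_0x)/r$, and the gain lies between $1/|\phi_0|$ and
$J/|\phi_0|$.

Including $Q$, there are $2gn+n+5\leq J$ caches, and every location reaches
$r\leq d$ of them. By Cramer's rule and Hadamard's inequality, $\phi$ has a
common denominator of at most $d^{J/2}$. Lemma~\ref{lem:lever} therefore
applies with $C\leq N\leq d^{O(J)}$.
\end{IEEEproof}

Let $\rho^*(J,d,C)$ be the supremum of the optimal competitive ratio over all
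networks with at most $J$ caches, degree at most $d$ and capacities at most
$C$.

\begin{tcolorbox}
\begin{corollary}[Competitive Ratio of Coded Networks]\label{cor:main}
There is a constant $c$ such that, for all large $J$, all $3\leq d\leq J$ and
all $C\geq d^{cJ}$,
\[
\rho^*(J,d,C)=d^{\Theta(J)}(\log C)^{\Theta(1)} .
\]
In contrast, $\rho^*(J,2,C)\leq(J\log_24C)^{O(1)}$ for all $J$ and $C$. The
latter bound also holds for the lines and trees of Lemma~\ref{lem:D}.
\end{corollary}
\end{tcolorbox}
\begin{IEEEproof}
The upper bounds follow from Theorem~\ref{th:upper} and Lemma~\ref{lem:D}. A
single cache already forces ratio $\Omega(\log C)$, by the argument of
\cite{fiat}. Under uniform requests for $C+1$ files, any policy misses at
least $1/(C+1)$ per slot in expectation, while an offline schedule fetches one
file per $\Omega(C\log C)$ slots. So $\rho^*$ is at least the geometric mean
of this bound and that of Theorem~\ref{th:lower}(b).
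\end{IEEEproof}

\section{Model Generality and Extensions}\label{sec:ext}

\textbf{Finitely Many Chunks}. Suppose the benchmark splits each file into $F$
chunks, while the policy may still use all of $\mathcal Y$. The benchmark is
then a mixed schedule of point masses, with $\Mov(u)\leq4F\,\Fetch(y^*)$.
Proposition~\ref{prop:lib} gives ratio $F\,(J\log_24FC)^{O(1)}$ on every
network. For $F=2^L$, Theorem~\ref{th:lower}(a) gives $\Omega(\sqrt F)$ with
$J=O(\log F)$ and $C=O(F^2)$. So the dependence on $F$ is polynomial, with an
exponent between $\frac12$ and $1$. Passing from many chunks to continuous
amounts barely affects a static placement, but the number of chunks strongly
affects the competitive ratio.

\textbf{Dynamic Networks}. Algorithm 1 sees the links and the utilities only
through the functions $\ell_t$ and the choice of $F$. They may therefore
change in every slot. Theorem~\ref{th:upper} still holds, with $D$ replaced by
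$\lfloor\dg^{J/2}\rfloor$.

\textbf{Reconfiguration Costs}. If the fetch costs $c_{n,j}$ of \cite{pdi} lie
in $[c,1]$, our upper bounds grow by a factor of at most $1/c$. Some
polynomial loss is necessary, even for three caches on a line. Take the lever
with $\mathcal T=\{\{A,B\}\}$, $S^+=\{B\}$ and $S^-=\{A,B\}$, and let fetching
into $Q$ cost $c$. Run the proof of Lemma~\ref{lem:lever} with
$m=\lceil1/c\rceil$, with movement weighted by cost, and with $m$ times as
many repetitions in each query. A query now costs the benchmark at most $cN$,
and the ratio is $\Omega(c^{-1/2})$.

\section{Conclusions}\label{sec:concl}

Convexity makes MDS-coded caching networks easy to optimize and easy to learn
against a static benchmark. Against a dynamic benchmark, every fixed network
still has a ratio polylogarithmic in the cache size. However, once users can
combine three caches, the worst-case dependence on the network is
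$\dg^{\Theta(J)}$. The cause is the combination of tight capacities with
arbitrarily fine coded amounts, which lets a small part of the storage test
all the rest.

Three questions remain. What is the exact exponent of $F$? Is the ratio of
every individual network, for worst-case capacities, polynomially related to a
parameter such as $D$? Can the guarantee of Theorem~\ref{th:upper} be obtained
in polynomial time?

\end{document}
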